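\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\HR}{\mathrm{HR}}

\title{A Short Proof of Determinacy for Countable Turn-Based
Stochastic Games\\ with Non-Negative Total Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Br\'azdil, Ku\v{c}era, and Novotn\'y proved that countable turn-based
stochastic games with non-negative, possibly unbounded, total reward have a
value, which does not change when both players are restricted to
deterministic strategies. With memoryless strategies the value may fail to
exist. If the minimizer has finitely many moves in each vertex, however, then
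memoryless deterministic strategies give the same value, and the minimizer has
an optimal one. We give short, self-contained proofs of all these statements.
The transfinite construction of the maximizer's deterministic strategy is
replaced by an argument about a single move, and the theorem for a finitely
branching minimizer is obtained from one increasing sequence of bounded
functions. No ordinals or fixed-point theorems are used.
\end{abstract}

\section{Introduction}

In a turn-based stochastic game, two players and chance build an infinite path
in a countable directed graph. Each vertex carries a non-negative reward.
Player~$\Box$ wants the expected sum of the rewards along the path to be
large, and Player~$\Diamond$ wants it to be small. A strategy may use the
whole history~(H) or be memoryless~(M), and it may be randomized~(R) or
deterministic~(D). For each of the four resulting types, one asks whether the
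game is \emph{determined}, that is, whether it makes no difference which
player announces a strategy first.

Martin's theorem~\cite{Martin} and its extension to stochastic
games~\cite{MS} concern bounded payoffs, and capping the payoff does not
reduce the problem to that case. For instance, let Player~$\Diamond$ choose
$n\geq 1$ and then pay $2^n$ with probability $2^{-n}$. The value is~$1$, but
it drops to~$0$ under every cap (compare \cite[Example~3.1]{AFPSS}).

Br\'azdil, Ku\v{c}era, and Novotn\'y~\cite{BKN} settled the question for all
four strategy types; their two main theorems are Theorems~\ref{thm:general}
and~\ref{thm:finite} below. Their proof has three stages. First, the least
fixed point of a Bellman operator is shown to be the HR value. This extends an
argument for reachability by Br\'azdil, Bro\v{z}ek, Ku\v{c}era, and
Obdr\v{z}\'alek \cite[Theorem~3.1]{BBKO}. Second, a deterministic strategy for
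Player~$\Box$ is built by iterating the operator transfinitely and labelling
histories with ordinals. This is done once for finite values and again for
infinite ones. Third, when Player~$\Diamond$ has finitely many moves in each
vertex, the labelling yields a finite-horizon approximation. It is converted
into a discounted game, from which a memoryless strategy is extracted.

Later work treats simultaneous moves, and hence values in randomized
strategies. Flesch, Predtetchinski, and Sudderth~\cite{FPS} use transfinite
algorithms to obtain a value for countable games with non-negative total
reward in which, at each state, some player has finitely many actions.
Ashkenazi-Golan et al.~\cite{AFPSS} adapt the method of~\cite{Martin,MS} to
Borel payoffs bounded on one side, with finite action sets.

\textbf{Our contribution:} We prove both main theorems of~\cite{BKN} in full,
with two simplifications.
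\begin{itemize}
\item \emph{The second stage can be deleted.} We consider what Player~$\Box$
  can secure with \emph{deterministic} strategies against an
  \emph{unrestricted} opponent. One move followed by a deterministic strategy
  is again a deterministic strategy, so this quantity satisfies a Bellman
  inequality. That inequality lets Player~$\Diamond$ hold the payoff to the
  same quantity, up to any $\eps>0$. This proves HR and HD determinacy at
  once, for finite and infinite values alike.
\item \emph{The third stage becomes one recursion.} We run value iteration
  with a cap tending to infinity and a damping factor tending to one.
  Player~$\Box$ secures each iterate with an MD strategy. If
  Player~$\Diamond$ has finitely many moves in each vertex, an MD strategy
  holds the payoff to the limit. No auxiliary game is needed, and the argument
  does not rely on general determinacy.
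\end{itemize}

Several ingredients are not new. The plan of proving a Bellman relation for a
lower value and then letting the minimizer play almost greedily is taken
from~\cite{BBKO,BKN}, as is Lemma~\ref{lem:min}. It is a quantitative form of
the Gale--Stewart argument for open games~\cite{GS}. Approximating a positive
problem by discounted ones is classical~\cite{Blackwell}, and
Lemma~\ref{lem:max} is the usual verification argument for discounting.
Similar certificates occur in Everett's recursive games~\cite{Everett} and, as
$\gamma$-scaled submartingales, in program verification~\cite{TOUH}. The
counterexample for memoryless strategies is a compressed version of the one
in~\cite{BKN}. What we add is the choice of functions to which these tools are
applied.

\section{Preliminaries}

We compute in $[0,\infty]$, with $0\cdot\infty=0$. Inequalities and limits of
functions are pointwise, and $\uparrow$ denotes non-decreasing convergence.

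\begin{definition}
A \emph{game} consists of a finite or countable set $V$ of vertices,
partitioned into $V_\Box$, $V_\Diamond$, and $V_\bigcirc$; a relation $\to$ on
$V$ under which each vertex has a successor; a positive probability
distribution $\Prob(v,\cdot)$ on the successors of each $v\in V_\bigcirc$; and
a reward function $r\colon V\to[0,\infty)$. The game is
\emph{$\Diamond$-finitely-branching} if each vertex of $V_\Diamond$ has
finitely many successors.
\end{definition}

\paragraph{\bfseries Strategies.}
A \emph{strategy} of a player maps each finite path ending in one of that
player's vertices to a distribution on the successors of that vertex. All
strategies have type HR. Those that always choose a single successor have type
HD, those that depend only on the last vertex have type MR, and those with
both properties have type MD. We write $T_\Box$ and $T_\Diamond$ for the two
players' sets of strategies of type~$T$.

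An initial vertex $v$ and strategies $\sigma\in\HR_\Box$,
$\pi\in\HR_\Diamond$ generate a random run $X_0=v,X_1,X_2,\ldots$ Given
$X_0,\ldots,X_i$, the next vertex is drawn from $\sigma$, $\pi$, or $\Prob$,
according to the owner of $X_i$. Expectation is denoted by
$\E_v^{\sigma,\pi}$, or by $\E$ when $v,\sigma,\pi$ are fixed. The payoff is
$\Acc=\sum_{i\geq0}r(X_i)$. By monotone convergence,
$\E[\Acc]=\sum_{i\geq 0}\E[r(X_i)]$. A \emph{reachability} payoff is the
indicator of visiting a given set of vertices.

\paragraph{\bfseries Determinacy, optimal strategies.}
For a strategy type $S$, the bounds that the players can enforce with
$S$~strategies against unrestricted opponents are
\[
 A_S(v)=\sup_{\sigma\in S_\Box}\,\inf_{\pi\in\HR_\Diamond}
        \E_v^{\sigma,\pi}[\Acc],
 \qquad
 B_S(v)=\inf_{\pi\in S_\Diamond}\,\sup_{\sigma\in\HR_\Box}
        \E_v^{\sigma,\pi}[\Acc].
\]
For each type $T$ that includes $S$, the definitions give
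\begin{equation}\label{eq:chain}
 A_S(v)\;\leq\;
 \sup_{\sigma\in T_\Box}\,\inf_{\pi\in T_\Diamond}\E_v^{\sigma,\pi}[\Acc]
 \;\leq\;
 \inf_{\pi\in T_\Diamond}\,\sup_{\sigma\in T_\Box}\E_v^{\sigma,\pi}[\Acc]
 \;\leq\; B_S(v).
\end{equation}
When the two middle terms agree, they define the \emph{$T$-value}
$\val_T(v)$. Thus $B_S\leq A_S$ implies that the values exist and coincide for
all types that include~$S$.

A strategy $\sigma$ \emph{secures} $c$ in $v$ if
$\E_v^{\sigma,\pi}[\Acc]\geq c$ for all $\pi\in\HR_\Diamond$. A strategy $\pi$
is \emph{optimal} in $v$ if $\E_v^{\sigma,\pi}[\Acc]\leq\val_\HR(v)$ for all
$\sigma\in\HR_\Box$.

\section{Results}

The following two theorems are due to~\cite{BKN}. In both, the rewards may be
unbounded and the values may be infinite.

\begin{theorem}\label{thm:general}\mbox{}
\begin{itemize}
\item[(a)] In every game, each vertex $v$ has an HR-value and an HD-value, and
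  $\val_\HR(v)=\val_\HD(v)$.
\item[(b)] Some game with a reachability payoff has a vertex with neither an
  MD-value nor an MR-value.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:finite}
In every $\Diamond$-finitely-branching game, each vertex $v$ has values of all
four types, and
\[
  \val_\HR(v)=\val_\HD(v)=\val_\MR(v)=\val_\MD(v).
\]
Moreover, a single MD strategy of Player~$\Diamond$ is optimal in all
vertices.
\end{theorem}

Fix a game. The Bellman operator acts on functions $f\colon V\to[0,\infty]$ by
\[
 Lf(v)=r(v)+
 \begin{cases}
   \sup_{v\to u}f(u) & \text{if } v\in V_\Box,\\
   \inf_{v\to u}f(u) & \text{if } v\in V_\Diamond,\\
   \sum_{v\to u}\Prob(v,u)f(u) & \text{if } v\in V_\bigcirc.
 \end{cases}
\]
It is monotone. Non-decreasing limits commute with suprema, with non-negative
sums, and with finite minima. Hence, unless $v$ is a vertex of $V_\Diamond$
with infinitely many successors,
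\begin{equation}\label{eq:cont}
  f_n\uparrow f \quad\text{implies}\quad Lf_n(v)\uparrow Lf(v).
\end{equation}
To approximate finite and infinite numbers in the same way, put
\[
  \varphi_n(x)=\min\Bigl\{n,\ \frac{n}{n+1}\,x\Bigr\}
  \qquad (n\geq1,\ x\in[0,\infty]).
\]
Each $\varphi_n$ is non-decreasing, $\varphi_n(x)\uparrow x$ as $n\to\infty$,
and $\varphi_n(x)<x$ whenever $0<x\leq\infty$.

The first lemma supplies the strategies of Player~$\Diamond$ in both theorems.

\begin{lemma}\label{lem:min}
Let $Lf\leq f$. For every $\eps>0$ there is $\pi\in\HD_\Diamond$ such that
\[
  \E_v^{\sigma,\pi}[\Acc]\leq f(v)+\eps
  \qquad\text{for all } v\in V \text{ and } \sigma\in\HR_\Box.
\]
In a $\Diamond$-finitely-branching game, some $\pi\in\MD_\Diamond$ satisfies
this with $\eps=0$.
\end{lemma}

\begin{proof}
When $X_i=u\in V_\Diamond$, let $\pi$ move to a successor $u'$ with
\[
  r(u)+f(u')\leq f(u)+\eps\,2^{-i-1}.
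\]
One exists because $Lf(u)\leq f(u)$. In a $\Diamond$-finitely-branching game,
a fixed successor minimizing $f$ works for all $i$, with $\eps=0$.

Again by $Lf\leq f$, the displayed inequality holds for every successor if
$u\in V_\Box$, and on average if $u\in V_\bigcirc$. So for any $v$ and
$\sigma$, conditioning on $X_0,\ldots,X_i$ gives
$\E[r(X_i)]+\E[f(X_{i+1})]\leq\E[f(X_i)]+\eps\,2^{-i-1}$. By induction on~$k$,
\[
  \sum_{i<k}\E[r(X_i)]+\E[f(X_k)]\;\leq\; f(v)+\eps\,(1-2^{-k}).
\]
Drop the non-negative term $\E[f(X_k)]$ and let $k\to\infty$.
\qed
\end{proof}

The next lemma takes the place of the transfinite construction.

\begin{lemma}\label{lem:onemove}
The function $A=A_\HD$ satisfies $LA\leq A$.
\end{lemma}

\begin{proof}
Fix $n\geq1$ and put $g_n=\varphi_n\circ A$. For each vertex $u$, either
$g_n(u)<A(u)$ or $g_n(u)=0$. In both cases some $\sigma_u\in\HD_\Box$ secures
$g_n(u)$ in~$u$.

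Fix $v$, and let $\sigma$ play from $v$ as follows. If $v\in V_\Box$, its first
move is to a prescribed successor $u_0$. Whoever owns $v$, once the first move
has led to $u$, it follows $\sigma_u$ as if the run had started there. This is
an HD strategy.

Given $\pi\in\HR_\Diamond$, let $p_u$ be the probability that $X_1=u$, and put
$\pi'(h)=\pi(vh)$ for paths $h$ starting in a successor of~$v$. Conditioning
on $X_1$ gives
\[
  \E_v^{\sigma,\pi}[\Acc]
  = r(v)+\sum_{v\to u}p_u\,\E_u^{\sigma_u,\pi'}[\Acc]
  \;\geq\; r(v)+\sum_{v\to u}p_u\,g_n(u).
\]
The right-hand side equals $Lg_n(v)$ if $v\in V_\bigcirc$, and is at least
$Lg_n(v)$ if $v\in V_\Diamond$. If $v\in V_\Box$, it equals $r(v)+g_n(u_0)$,
and $u_0$ was arbitrary. In all cases, $A(v)\geq Lg_n(v)$.

Now let $n\to\infty$. For $v\notin V_\Diamond$, we get $A(v)\geq LA(v)$
from~\eqref{eq:cont}. For $v\in V_\Diamond$, monotonicity of $\varphi_n$ gives
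\[
  A(v)\;\geq\; Lg_n(v)\;\geq\;
  r(v)+\varphi_n\Bigl(\,\inf_{v\to u}A(u)\Bigr),
\]
and the last expression tends to $LA(v)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
(a) By Lemma~\ref{lem:onemove}, we may apply Lemma~\ref{lem:min} to
$f=A_\HD$. Hence $B_\HD\leq A_\HD$, and \eqref{eq:chain} with $S=\HD$ gives
the claim.

(b) Let $V_\Box=\{v_n\mid n\geq1\}$, $V_\Diamond=\{u\}$, and
$V_\bigcirc=\{a_n,b_n\mid n\geq 1\}\cup\{s,t\}$. For all $n\geq1$, the
transitions are as follows.
\begin{itemize}
\item From $v_n$, Player~$\Box$ moves to $v_{n+1}$ or to $a_n$. From $a_n$,
  the run goes to $s$ with probability $2^{-n}$, and otherwise to~$u$.
\item From $u$, Player~$\Diamond$ moves to any $b_n$. From $b_n$, the run goes
  to $t$ with probability $2^{-n}$, and otherwise to~$v_1$.
\item Both $s$ and $t$ have $s$ as their only successor.
\end{itemize}
Put $r(t)=1$ and $r=0$ elsewhere, so that $\Acc$ is the indicator of
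reaching~$t$.

Take MR strategies $\sigma$ and $\pi$. Let $p$ be the probability that the run
from $v_1$ never visits $u$; it depends only on $\sigma$. We have $p>0$,
because the run either stays in $V_\Box$ forever or leaves it through some
$a_n$, from which it may fall into~$s$. Let $q>0$ be the probability of going
from $u$ to $t$ in two steps; it depends only on~$\pi$. As both strategies are
memoryless, $x=\E_{v_1}^{\sigma,\pi}[\Acc]\in[0,1]$ satisfies
$x=(1-p)\bigl(q+(1-q)x\bigr)$, so
\[
  x=\frac{(1-p)\,q}{p+(1-p)\,q}.
\]
For fixed $p$, this tends to $0$ as $q\to0$. For fixed $q$, it tends to $1$ as
$p\to0$. MD strategies realize $p=2^{-n}$ and $q=2^{-n}$ for every $n$.
Therefore, for both $T=\MD$ and $T=\MR$, the two middle terms
of~\eqref{eq:chain} at $v_1$ are $0$ and~$1$.
\qed
\end{proof}

For Theorem~\ref{thm:finite} we need memoryless strategies of Player~$\Box$.
They come from the following counterpart of Lemma~\ref{lem:min}, which holds
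in every game.

\begin{lemma}\label{lem:max}
Let $g\colon V\to[0,\infty)$ be bounded, with $g\leq\lambda\,Lg$ for some
$\lambda\in(0,1)$. Then $g\leq A_\MD$.
\end{lemma}

\begin{proof}
Pick $\mu\in(\lambda,1)$. In each $u\in V_\Box$, let $\sigma$ move to a fixed
successor $u'$ with
\[
  g(u)\leq\mu\,\bigl(r(u)+g(u')\bigr).
\]
One exists because either $g(u)=0$ or $g(u)/\mu<Lg(u)$. The same inequality
holds for every successor if $u\in V_\Diamond$, and on average if
$u\in V_\bigcirc$. So for any $v$ and $\pi\in\HR_\Diamond$ we have
$\E[g(X_i)]\leq\mu\,\bigl(\E[r(X_i)]+\E[g(X_{i+1})]\bigr)$. By induction
on~$k$,
\[
  g(v)\;\leq\;\sum_{i<k}\mu^{i+1}\E[r(X_i)]+\mu^k\,\E[g(X_k)]
      \;\leq\;\E[\Acc]+\mu^k\sup g .
\]
Letting $k\to\infty$ shows that the MD strategy $\sigma$ secures $g(v)$
in~$v$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
Define
\[
  f_0=0,\qquad f_n=\varphi_n\circ Lf_{n-1}\quad(n\geq1).
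\]
Since $L$ is monotone and $\varphi_n(x)$ is non-decreasing in both $n$ and
$x$, induction gives $f_0\leq f_1\leq\cdots$. Let $f$ be the limit. For
$n\geq1$ we have $f_n\leq n$ and
$f_n\leq\frac{n}{n+1}Lf_{n-1}\leq\frac{n}{n+1}Lf_n$. Lemma~\ref{lem:max} gives
$f_n\leq A_\MD$, and so $f\leq A_\MD$.

For $k<n$ we have $\varphi_n\circ Lf_k\leq f_n\leq f$. Letting $n\to\infty$
gives $Lf_k\leq f$. The game is $\Diamond$-finitely-branching, so
\eqref{eq:cont} applies at every vertex, and letting $k\to\infty$ gives
$Lf\leq f$. By Lemma~\ref{lem:min}, one strategy $\pi\in\MD_\Diamond$
satisfies $\E_v^{\sigma,\pi}[\Acc]\leq f(v)$ for all $v$ and all
$\sigma\in\HR_\Box$. Thus
\[
  B_\MD\leq f\leq A_\MD .
\]
By~\eqref{eq:chain} with $S=\MD$, all four values exist and equal $f$. In
particular, $\pi$ is optimal in every vertex.
\qed
\end{proof}

\begin{remark}
The fixed-point description of the value in~\cite{BKN} now follows, for every
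game. The function $A=A_\HD=\val_\HR$ satisfies $LA\leq A$, and by
Lemma~\ref{lem:min} it lies below every $f$ with $Lf\leq f$. By monotonicity,
$LA$ is such an~$f$. Hence $LA=A$, and $A$ is the least fixed point of~$L$.
\end{remark}

\section{Conclusions}

Both determinacy results come from finding a function $f$ with $Lf\leq f$ that
Player~$\Box$ can approach with strategies of the required type. In general
games we took $f=A_\HD$, for which such strategies exist by definition. In
$\Diamond$-finitely-branching games we took the limit of a capped and damped
value iteration.

The first argument gives no bound on the memory used by Player~$\Box$. No
finite bound is possible: Kiefer, Mayr, Shirmohammadi, and
Totzke~\cite[Theorem~2]{KMST} show that, when Player~$\Diamond$ may branch
infinitely, a step counter together with finite memory does not suffice for
near-optimal play, even for reachability.

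\end{document}
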